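# Locality Limits of Convex Penalties for Forest-Sparse Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forest-sparse data consists of $T$ channels of length $N$ supported on a common rooted subtree with $k$ nodes. Chen, Li and Huang proved a restricted isometry bound of $\mathcal O(Tk+\log(N/k))$ measurements for this model, and reconstructed it with a convex penalty on parent-child pairs. We determine how far penalties of this kind can be improved. Call a penalty *$B$-local* if it is a sum of arbitrary convex terms, each depending on at most $B$ arbitrary tree positions in all channels. For $k\gtrsim\log(NT)$, the best $B$-local penalty needs $\Theta(Tk+k\log(N/k)/\log 2B)$ Gaussian measurements. When $B\to\infty$ and the second term dominates, the threshold on a $q$-ary tree is $(2+o(1))\,k\ln(N/k)/\log_qB$. For block-diagonal matrices the second term is multiplied by $T$, even if all channels have equal energy. We also find the exact optimum over all parent-child penalties. On a quadtree it is $4/5$ of the cost of joint sparsity.

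## I. Introduction

A structured sparsity model reduces the number of measurements only if the decoder can use the structure. The convex decoders used in imaging usually add up many small terms. This paper asks how much of a wavelet tree such a sum can exploit.

### A. Forest Sparsity and Algorithms

A vector supported on a rooted subtree with $k$ nodes can be recovered from $\mathcal O(k)$ random measurements by nonconvex projection methods [2], [3]. Chen, Li and Huang [1] introduced forest sparsity, in which $T$ channels share one subtree. They proved a restricted isometry property (RIP) with $\mathcal O(Tk+\log(N/k))$ dense measurements. They obtained the same bound for block-diagonal matrices when the channels have equal energy.

Their decoder is convex. It sums the Euclidean norms of the parent-child pairs, taken across all channels, and may add total variation (TV). Parent-child groups were used earlier for one channel [4]. The RIP theorems in [1] do not cover this decoder, and the authors leave room for a better approximation of the model.

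### B. Convex Penalties and Lower Bounds

For one given penalty, the Gaussian threshold is governed by its descent cone [5], [6]. For the $\ell_1$ norm it is $(2+o(1))k\ln(N/k)$ [7]. Oymak et al. [8] proved lower bounds for combinations of given norms.

For trees, the information-theoretic lower bound is $\Omega(k)$ [9]. The superlinear bound of Indyk and Razenshteyn [10] concerns matrices that preserve the $\ell_1$ norm, rather than convex decoders. On the positive side, latent group norms and related relaxations are studied in [11]–[14]. We know of no earlier result that determines the best number of measurements as a function of the size of the terms.

### C. Local Penalties

We optimize over all sums of convex terms on at most $B$ positions. The groups may overlap freely and need not be connected. The terms need not be norms, symmetric, or homogeneous. We obtain three results.

1. The gain over joint sparsity is logarithmic in $B$, with matching leading constants as $B$ grows. For a fixed number of channels, the rate of [1] requires terms on $(N/k)^{\Omega(1)}$ positions.
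2. For block-diagonal matrices, equal channel energies do not give the dense rate. The relevant parameter is how evenly each individual coefficient is spread over the channels.
3. Among parent-child penalties, an optimal one is obtained from that of [1] by adding a correction at the finest scale.

### D. Paper Organization

Section II fixes the setting. Section III states the main bounds, and Section IV constructs an optimal penalty. Section V applies the bounds to the programs of [1], and Section VI concludes. The proofs are in the appendices.

## II. Background and Related Work

Let $V$ be the complete $q$-ary tree with levels $0,\dots,h$ and $N$ nodes, where $q\ge2$ is fixed. Note that $q^h\ge N/2$. The data is an array $X\in\mathbb R^{V\times T}$ with rows $X_v$ and columns (channels) $x_t$. Its restriction to the rows in $H\subseteq V$ is $X_H$. Unmarked norms are Euclidean or Frobenius. We assume $k\le N/2$ and write
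$$L=\ln(N/k).$$

**Definition 1** [1]: *$X$ is forest-sparse if its nonzero rows lie in a connected set $\Omega\subseteq V$ that contains the root and has $k$ nodes.*

We consider two measurement operators $A$ with $m$ rows. The *dense* operator has i.i.d. standard Gaussian entries. The *block-diagonal* operator is $AX=(A_1x_1,\dots,A_Tx_T)$, where the $A_t$ are independent $M\times N$ standard Gaussian matrices and $m=TM$.

**Definition 2:** *A penalty $f$ recovers $X$ if $X$ is the unique solution of*
$$\min_{X'} f(X')\quad\text{subject to}\quad AX'=AX. \tag{1}$$

This is the noiseless form of the program in [1]. All probabilities refer to $A$, with $f$ and $X$ fixed beforehand.

Our upper bounds use the following case of Gordon's comparison inequality.

**Theorem 1** [18]: *Let $P_{ij}$ and $Q_{ij}$ be centered Gaussian processes with $\mathbb EP_{ij}P_{i'j'}\ge\mathbb EQ_{ij}Q_{i'j'}$ for all indices, and with equality when $i=i'$. For any thresholds $c_i$,*
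$$\Pr\{\max_jP_{ij}\ge c_i\ \ \forall i\}\ \ge\ \Pr\{\max_jQ_{ij}\ge c_i\ \ \forall i\}.$$

The statement is for finite index sets. It extends by approximation to continuous processes and thresholds on compact sets. Its use with several independent Gaussian blocks appears in [19].

## III. Local Penalties

**Definition 3:** *For $1\le B\le N$, a penalty is $B$-local if*
$$f(X)=\sum_{g\in\mathcal G}f_g(X_g),$$
*where $\mathcal G$ is any family of subsets of $V$ of size at most $B$, and each $f_g:\mathbb R^{g\times T}\to\mathbb R$ is convex.*

The $\ell_{2,1}$ norm is 1-local. The penalty of [1] is 2-local, and so is the smoothed version produced by its variable splitting.

The block-diagonal bound of [1], following [15], depends on the total energies $\|x_t\|^2$. We need a row-by-row parameter instead. Row-normalized coefficients are already known to govern support recovery by the $\ell_{2,1}$ norm [16], [17].

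**Definition 4:** *For $\Gamma\in\{1,\dots,T\}$, an array has spread $\Gamma$ if $\|X_v\|^2\ge\Gamma\|X_v\|_\infty^2$ for every $v$.*

Every array has spread 1. We treat both operators together by the following convention.

- For the block-diagonal operator, fix $\Gamma$ and call $X$ *admissible* if it is forest-sparse with spread $\Gamma$.
- For the dense operator, every forest-sparse $X$ is admissible, and we set $\Gamma=T$ in all formulas.

Put
$$\mu=\frac T\Gamma\,kL,\qquad r=\big\lfloor\log_q\big((q-1)B+1\big)\big\rfloor .$$
Thus $r$ is the number of levels of the largest complete tree with at most $B$ nodes. The letter $C$ denotes a sufficiently large constant depending only on $q$ and $\varepsilon$.

**Theorem 2:** *Let $0<\varepsilon<1/2$, $k\ge C\ln(NT)$ and $L\ge Cr$. Let $f$ be any $B$-local penalty.*

*(a) There is an admissible $X$ with $\|x_1\|=\dots=\|x_T\|$ that $f$ recovers with probability at most $3e^{-k}$ whenever*
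$$m\le(2-\varepsilon)\,\frac{\mu}{r+C}.$$

*(b) There is a forest-sparse $X$, all of whose $Tk$ entries on $\Omega$ are $\pm1$, for which the same holds under either operator whenever*
$$m\le\Big(\frac12-\varepsilon\Big)\frac{kL}{r+C}.$$

Part (b) shows that the obstruction does not depend on small ancestors or a large dynamic range.

The idea is as follows. Hang a random path of length $r+\mathcal O(1)$ from each of about $k/r$ neighboring nodes. This fits in a subtree of size $k$, yet a fixed set of $B$ positions that contains one endpoint rarely contains another. So $f$ is nearly additive over the endpoints, and it must pay about $2L$ measurements to locate each one, as the $\ell_1$ norm does.

**Theorem 3:** *Let $0<\varepsilon<1/2$ and $k\ge C\ln(NT)$. The $B$-local norm (3) below recovers each admissible $X$ with probability at least $1-5e^{-k}$ whenever*
$$m\ge(2+\varepsilon)\,\frac\mu r+CTk.$$
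*On the same event, suppose $\|b-AX\|\le\sigma$ and $\hat X$ minimizes $f$ subject to $\|b-A\hat X\|\le\sigma$. Then $\|\hat X-X\|\le C\sigma/\sqrt m$ for the dense operator, and $\sum_t\|\hat x_t-x_t\|\le C\sigma\sqrt{T/M}$ for the block-diagonal one.*

Let $m(f)$ be the least $m$ at which $f$ recovers each admissible $X$ with probability at least $1/2$. Let $m^*(B)$ be its minimum over all $B$-local penalties.

**Corollary 1:** *If $k\ge C\ln(NT)$, then, with constants depending only on $q$,*
$$m^*(B)=\Theta\Big(Tk+\frac T\Gamma\cdot\frac{k\ln(N/k)}{\ln 2B}\Big).$$
*If moreover $k/\ln(NT)\to\infty$, $B\to\infty$ and $\Gamma\ln B=o(L)$, then*
$$m^*(B)=(2+o(1))\,\frac T\Gamma\cdot\frac{k\ln(N/k)}{\log_qB}.$$

In particular, $\mathcal O(Tk)$ measurements suffice exactly when $\ln 2B=\Omega(L/\Gamma)$. Table I compares the orders.

**Table I. Measurement bounds for forest-sparse data**

| | Dense | Block-diagonal, equal energies |
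|---|---|---|
| RIP bound of [1] | $\mathcal O(Tk+L)$ | $\mathcal O(Tk+L)$ |
| Best parent-child penalty | $\Theta(Tk+kL)$ | $\Theta(Tk+TkL)$ |
| Best $B$-local penalty | $\Theta(Tk+kL/\ln2B)$ | $\Theta(Tk+TkL/\ln 2B)$ |

## IV. Algorithm

Fix $\delta\in(0,1/10)$, small in terms of $\varepsilon$. For $j\in\{0,\dots,r-1\}$, delete the edge above every non-root node whose level is congruent to $j$ modulo $r$. This gives a partition $\mathcal P_j$ of $V$ into connected blocks. Each block has at most $r$ levels, hence at most $B$ nodes.

For a block $D$, let $\mathcal K_D$ be the set of arrays $S$ supported on $D$ such that
$$\|S_H\|^2\le r+\delta|H|\quad\text{for all connected }H\subseteq D\text{ containing the top node of }D. \tag{2}$$
Define
$$\|X\|_D=\max_{S\in\mathcal K_D}\langle S,X\rangle,\qquad f(X)=\frac1r\sum_{j=0}^{r-1}\sum_{D\in\mathcal P_j}\|X\|_D . \tag{3}$$
This norm is $B$-local and does not depend on $k$ or $\Gamma$. For $r=1$ it is a multiple of the $\ell_{2,1}$ norm. The block norm belongs to the family of Obozinski and Bach [13], and the average over $j$ is the shifting device of Baker [23].

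Lagrange duality in (2) gives
$$\|X\|_D=\frac12\inf_\eta\Big\{r\,\eta_{\rm top}+\sum_{v\in D}\Big(\frac{\|X_v\|^2}{\eta_v}+\delta\,\eta_v\Big)\Big\},$$
where $\eta>0$ ranges over weights that do not increase from parent to child. This is a penalty of the type studied in [14]. Program (1) is therefore a second-order cone program with $\mathcal O(rN)$ auxiliary variables.

The formula also shows where the lower bound stops. Its constraints couple only parents and children, but they do so through shared auxiliary variables, which Definition 3 excludes.

## V. Applications

### A. Parent-Child Groups

Call $f$ a *parent-child penalty* if every group is an edge of the tree or a single node. The penalty of [1] and our corrected version are
$$f_0(X)=\sum_{\text{edges }g}\|X_g\|,\qquad f_1(X)=f_0(X)+q\sum_{\text{leaves }v}\|X_v\|.$$

**Theorem 4:** *Suppose $k/\ln(NT)\to\infty$ and $L/\Gamma\to\infty$. Then*
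$$m(f_1)\sim\frac{q}{q+1}\,2\mu,\qquad m(\ell_{2,1})\sim2\mu,\qquad m(f_0)\sim q(q+1)\,2\mu .$$
*Every parent-child penalty satisfies $m(f)\ge(1-o(1))\,m(f_1)$.*

On a quadtree, no choice of convex functions on parent-child pairs saves more than 20% over joint sparsity in this regime. The uncorrected penalty $f_0$ costs 20 times as much as joint sparsity, because a leaf belongs to one group while an interior node belongs to five.

These are worst-case asymptotic statements for Gaussian sensing. They do not conflict with the gains on particular images reported in [1].

### B. Total Variation and Patch Priors

In an orthonormal basis of compactly supported wavelets, each pixel depends on $\mathcal O(\log N)$ coefficients. Any sum of convex functions of patches with at most $p$ pixels is therefore $\mathcal O(p\log N)$-local. Our lower bounds apply after fixing all coefficients outside one quadtree to zero.

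This covers TV, joint TV, and the combined TV and forest model of [1], with any weights. For bounded $p$, Corollary 1 shows that all of them need
$$\Omega\big(Tk+k\log(N/k)/\log\log N\big)$$
dense Gaussian measurements.

### C. Separately Measured Channels

Take $\Gamma=1$ and $B=2$ in Theorem 2(a). For every pairwise convex penalty there is forest-sparse data with exactly equal channel energies that needs $\Omega(Tk\log(N/k))$ block-diagonal measurements. This is the order of standard sparsity. Theorem 3 restores the dense order when each coefficient is spread over a constant fraction of the channels.

## VI. Conclusion

Convex terms on $B$ positions reduce the $k\log(N/k)$ cost of joint sparsity by a factor of about $\log_qB$, and by no more. For a fixed number of channels, the gap between the theory and the program of [1] cannot be closed by reweighting, by changing the group norms, or by using other groups of bounded size. Our lower bounds concern exact recovery from Gaussian operators, and we make no claim about specially designed matrices. The exact constant for a fixed $B$ with arbitrary groups remains open.

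## Appendix A: Proof of Theorem 2

Throughout the appendices, $\delta\in(0,1/10)$ is small in terms of $\varepsilon$, and $C$ may depend on $\delta$ and change from line to line.

Subtracting constants, assume $f_g(0)=0$. Write $\bar\phi(X)=\frac12(\phi(X)+\phi(-X))$. Convexity gives $\bar f_g\ge0$ and $\bar f\ge0$.

Call an array *uniform* if its first $\Gamma$ columns are equal and the others vanish. Let $\mathbf 1_H$ be the uniform array whose first column is the indicator of $H$.

The first lemma constructs a competitor in (1). It adapts the quotient property of Gaussian matrices [21], [22]. We cap the coefficients so that convexity can replace the triangle inequality.

**Lemma 1:** *Let $L\ge C$. Let $X,Z_1,\dots,Z_J$ be nonzero uniform arrays with disjoint row supports and $\|Z_j\|=z$. Suppose $f(Z_j)\le w$ for all $j$ and $f(X)\ge Rw$, where $w\ge0$ and $R>0$. Put*
$$d_0=2(1-5\delta)\,L\,R^2z^2/\|X\|^2,$$
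*and assume*
$$J\ge ke^{(1-\delta)L},\qquad RB\le ke^{\delta L},\qquad 2k/\delta^2\le d_0\le ke^{\delta L}. \tag{4}$$
*If $\Gamma m/T\le d_0$, then $f$ recovers $X$ with probability at most $3e^{-k}$.*

*Proof.* Put $d=\Gamma m/T$, $K=ke^{\delta L}$ and $\theta=\sqrt{2(1-3\delta)L}$. Let $\kappa=1$ in the dense case and $\kappa=\sqrt\Gamma$ in the block-diagonal case. After discarding the measurements of the zero channels, the vectors
$$a_0=\kappa AX/\|X\|,\qquad a_j=\kappa AZ_j/z$$
are independent standard Gaussians in $\mathbb R^d$.

We first show that, with probability at least $1-2e^{-k}$, every unit vector $y$ has $\langle a_j,y\rangle\ge\theta$ for at least $K$ indices $j\ge1$. Let
$$p=\Pr\{\mathcal N(0,1)\ge\theta+1\}=e^{-(1-3\delta)L-\mathcal O(\sqrt L)}.$$
For large $L$, (4) gives $Jp\ge8K(1+\ln(13/\sqrt p))$.

Take a $(\sqrt p/6)$-net of the unit sphere with at most $(13/\sqrt p)^d$ points. By Chernoff's bound, a given net point $y_0$ has fewer than $Jp/2$ indices with $\langle a_j,y_0\rangle\ge\theta+1$ with probability at most $e^{-Jp/8}$. Since $d\le K$, the union of these events has probability at most $e^{-K}\le e^{-k}$.

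Except with probability $e^{-k}$, the matrix with rows $a_1,\dots,a_J$ has operator norm at most $\sqrt J+\sqrt d+\sqrt{2k}\le3\sqrt J$. If $y_0$ is the net point nearest to $y$, then $\sum_j\langle a_j,y-y_0\rangle^2\le Jp/4$. So at most $Jp/4$ inner products change by more than 1, and at least $Jp/4\ge K$ indices remain. This proves the claim.

Consider the compact convex set
$$\mathcal C=\Big\{\sum_{j\ge1}c_ja_j:\ 0\le c_j\le1/B,\ \sum_jc_j\le R\Big\}.$$
For a given $y$, distribute the mass $R$ equally over its good indices. This is allowed because $R/K\le1/B$. Hence the support function of $\mathcal C$ is at least $R\theta$ in every unit direction, and $\mathcal C$ contains the ball of radius $R\theta$.

Except with probability $e^{-k}$,
$$\|a_0\|\le\sqrt d+\sqrt{2k}\le(1+\delta)\sqrt{d_0}\le R\theta z/\|X\|.$$
Then $(\|X\|/z)a_0\in\mathcal C$. Thus $AX=AX'$ for some $X'=\sum_jc_jZ_j$ with coefficients as in $\mathcal C$, and $X'\ne X$.

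At most $B$ of the $Z_j$ are nonzero on a given group $g$, so their coefficients sum to at most 1. Convexity and $f_g(0)=0$ give $f_g(X'_g)\le\sum_jc_jf_g((Z_j)_g)$. Summing over $g$,
$$f(X')\le\sum_jc_jf(Z_j)\le Rw\le f(X).\qquad\blacksquare$$

**Lemma 2:** *Let $Y_1,\dots,Y_n$ be independent, symmetric random arrays taking finitely many values. Suppose $\sum_i\Pr\{(Y_i)_g\ne0\}\le\delta$ for every $g\in\mathcal G$. Then*
$$\mathbb Ef\Big(\sum_iY_i\Big)\ge(1-\delta)\sum_i\mathbb E\bar f(Y_i).$$

*Proof.* Fix $g$. By symmetry we may replace $f_g$ by the nonnegative function $\bar f_g$. Keep only the disjoint events on which exactly one $Y_i$ is nonzero on $g$. The event that all $Y_{i'}$ with $i'\ne i$ vanish on $g$ is independent of $Y_i$ and has probability at least $1-\delta$. Also $\bar f_g(0)=0$. So index $i$ contributes at least $(1-\delta)\,\mathbb E\bar f_g((Y_i)_g)$. Sum over $i$ and $g$. $\blacksquare$

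*The random subtree.* Order each level from left to right. A set of $n$ cyclically consecutive nodes has at most $n/q^i+2$ ancestors $i$ levels higher. Together with its ancestors it therefore has at most
$$nq/(q-1)+2(h+1) \tag{5}$$
nodes.

Let $\ell=r+1+\lceil\log_q(1/\delta)\rceil$, so that $Bq^{-\ell}\le\delta$. Take $a=1$ for part (a). Take $a=\ell$ and $\Gamma=T$ for part (b). Put
$$n=\Big\lfloor\frac{k-2h-2}{\ell+a+1}\Big\rfloor .$$
For large $C$, the hypotheses imply
$$q^{2\ell}\le e^{\delta L/2},\qquad 2\ell\le h,\qquad \frac{(1-\delta)k}{\ell+a+1}\le n\le q^{h-\ell-a+1}.$$

Choose $n$ cyclically consecutive *anchors* on level $h-\ell-a+1$, with a uniformly random starting point. From each anchor, independently follow a uniformly random downward path to a leaf. By (5), the paths and all their ancestors lie in a rooted subtree with $k$ nodes.

For a leaf $v$, let $Z(v)=\mathbf 1_H$, where $H$ consists of the last $a$ nodes on the path from the root to $v$. If path $i$ ends at $v_i$, put $Y_i=\pm Z(v_i)$ with independent fair signs.

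Condition on the anchors. A node lies below at most one anchor, and it can belong to the support of $Y_i$ only if it is at least $\ell$ levels below anchor $i$. It then does so with probability at most $q^{-\ell}$. Thus Lemma 2 applies.

Unconditionally, each $v_i$ is a uniform leaf. Let $\bar w$ be the mean of $\bar f(Z(v))$ over all leaves. It follows that some realization $X^0=\sum_iY_i$ satisfies
$$f(X^0)\ge(1-\delta)\,n\bar w. \tag{6}$$
Fix this realization and a rooted subtree $\Omega$ of size $k$ containing its support.

*The arrays $Z_j$.* Let $w=\bar w/(1-\delta)$. By Markov's inequality, at least $\delta q^h$ leaves have $\bar f(Z(v))\le w$. Keep one such leaf, where one exists, in the subtree of each node on level $h-a+1$. Then discard those whose $Z(v)$ meets $\Omega$. This leaves
$$J\ge\delta q^{h-a+1}-k\ge ke^{(1-\delta)L}$$
arrays with disjoint supports. Give each the sign for which $f(\pm Z(v))\le\bar f(Z(v))$, and call the results $Z_j$. They satisfy $f(Z_j)\le w$ and $z^2=\Gamma a$. By (6), $f(X^0)\ge Rw$ with $R=(1-\delta)^2n$.

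*Part (a).* Here $\|X^0\|^2=nz^2$, so
$$d_0=2(1-5\delta)(1-\delta)^4Ln\ge(2-\varepsilon)\frac{kL}{\ell+2}.$$
The remaining conditions in (4) follow from $L\ge Cr$. Lemma 1 gives the stated bound for $X^0$. If $\Gamma=T$, the channel energies are already equal.

If $\Gamma<T$, let $Y$ be supported on the root, with entries $\sqrt{(\Gamma-1)n}$ in the first $\Gamma$ channels and $\sqrt{\Gamma n}$ in the others. This row has $\|Y\|^2/\|Y\|_\infty^2=T-1\ge\Gamma$. Apply the whole argument to the $B$-local penalty $f(Y+\cdot)$. The resulting $X=Y+X^0$ is admissible, has energy $\Gamma n$ in every channel, and obeys the same bound.

*Part (b).* Let $H$ be the set of nodes of $\Omega$ on which $X^0$ vanishes. By convexity, one of the two arrays $X=X^0\pm\mathbf 1_H$ satisfies $f(X)\ge f(X^0)$. All its entries on $\Omega$ are $\pm1$, and $\|X\|^2=kz^2/\ell$. Since $(2\ell+1)^2\le4\ell(\ell+2)$,
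$$d_0=2(1-5\delta)(1-\delta)^4\,\frac{Ln^2\ell}{k}\ge\Big(\frac12-\varepsilon\Big)\frac{kL}{\ell+2}.$$
Again (4) holds, and Lemma 1 completes the proof. $\blacksquare$

## Appendix B: Proof of Theorem 3

As in [5], we approximate a Gaussian array by a scaled subgradient. Here the error must be controlled in every channel separately. Put
$$\vartheta=\frac{1-\delta}2,\qquad \alpha=\ln\frac{2eq}{\delta},\qquad\beta=\frac{4\alpha\Gamma}\vartheta,\qquad\Lambda=\frac{(1+\delta)L}\vartheta .$$

Let $\Omega'$ be a rooted subtree with at most $(q+1)k$ nodes. For $E\subseteq V\setminus\Omega'$, let $c(E)$ be the number of components of $\Omega'\cup E$ that do not contain the root.

**Lemma 3:** *Let $\zeta_{vt}$ be independent standard Gaussians. Let $\xi_v=\sum_tp_t\zeta_{vt}^2$, where $p_t\in[0,1]$ and $\sum_tp_t\le\rho$ for some $\rho\ge1$. With probability at least $1-e^{-2k}$, every $E\subseteq V\setminus\Omega'$ satisfies*
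$$\vartheta\sum_{v\in E}\xi_v\le\alpha\rho|E|+L\,c(E)+(q^2+q+3)k.$$

*Proof.* Since $1-(1-\delta)p\ge\delta^p$ on $[0,1]$,
$$\mathbb Ee^{\vartheta\xi_v}\le\delta^{-\rho/2}\le e^{\alpha\rho}/(2eq).$$
The number of connected sets $H$ with $j$ nodes and a given top node is at most $\binom{qj}{j}\le(eq)^j$. So their weights $(2eq)^{-|H|}$, over all sizes, sum to at most 1.

Split $E$ into components. A component counts in $c(E)$ unless its top node is one of the at most $q(q+1)k$ children of nodes of $\Omega'$. Therefore
$$\sum_E\mathbb E\exp\Big(\vartheta\sum_{v\in E}\xi_v-\alpha\rho|E|-Lc(E)\Big)\le2^{q(q+1)k}\Big(1+\frac kN\Big)^N\le e^{(q^2+q+1)k}.$$
Markov's inequality finishes the proof. $\blacksquare$

Call an array $W$ *tame* if it vanishes on $\Omega'$ and every connected $H\subseteq V$ satisfies
$$\|W_H\|^2\le\beta\,|H\setminus\Omega'|+\Lambda\cdot1\{H\cap\Omega'=\emptyset\}. \tag{7}$$

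**Lemma 4:** *Let $X$ be admissible, $T\le e^k$, and $f$ convex. Let $S^0$ be an array whose rows are multiples of the corresponding rows of $X$. Suppose there is $\lambda>0$ such that $S^0+W\in\lambda\,\partial f(X)$ for every tame $W$. If*
$$m\ge(1+4\delta)\frac T\Gamma\|S^0\|^2+CTk, \tag{8}$$
*then the recovery and stability conclusions of Theorem 3 hold with probability at least $1-5e^{-k}$.*

*Proof.* Let $s_t$ be the columns of $S^0$. In the dense case put $\tau_t=1$. In the block-diagonal case put
$$\tau_t^2=\max\big\{\Gamma\|s_t\|^2/\|S^0\|^2,\ \Gamma/T\big\},$$
with $0/0=0$. The spread condition gives $\tau_t\le1$. In both cases $\sum_t\tau_t^2\le2\Gamma$.

*Step 1: removing an exceptional set.* Let $\Xi$ have columns $\tau_t\zeta_t$. Choose $E\subseteq V\setminus\Omega'$ to maximize
$$\|\Xi_E\|^2-\beta|E|-\Lambda c(E).$$
Let $W$ be $\Xi$ with the rows in $\Omega'\cup E$ set to zero.

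For connected $H$, adding $H\setminus\Omega'$ to $E$ increases $c(E)$ by at most 1, and does not increase it if $H$ meets $\Omega'$. By maximality, $W$ is tame.

The maximum is nonnegative, so Lemma 3 with $\rho=2\Gamma$ gives
$$2\alpha\Gamma|E|+\delta L\,c(E)\le(q^2+q+3)k.$$
Now apply Lemma 3 to each single channel with $\rho=1$, and use Gaussian concentration on the fixed set $\Omega'$. With total failure probability at most $(2T+1)e^{-2k}$,
$$\|(\zeta_t)_{\Omega'\cup E}\|\le C\sqrt k\qquad\text{for all }t. \tag{9}$$

Let $\mathcal D$ be the compact set of unit arrays $U$ with $\langle S,U\rangle\le0$ for all $S\in\partial f(X)$. For $U\in\mathcal D$, the hypothesis gives
$$\langle\Xi,U\rangle\le\langle\Xi_{\Omega'\cup E}-S^0,U\rangle. \tag{10}$$

*Step 2: the block-diagonal operator.* Let $\omega_t\in\mathbb R^M$ and $\gamma_t\in\mathbb R$ be further independent standard Gaussians. For $U\in\mathcal D$ and $\|y_t\|=\tau_t$, define
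$$P_{U,y}=\sum_t\big(\langle y_t,A_tu_t\rangle+\gamma_t\tau_t\|u_t\|\big),\qquad Q_{U,y}=\sum_t\|u_t\|\langle\omega_t,y_t\rangle-\langle\Xi,U\rangle .$$
The difference of their covariances is
$$\sum_t\big(\|u_t\|\|u'_t\|-\langle u_t,u'_t\rangle\big)\big(\tau_t^2-\langle y_t,y'_t\rangle\big).$$
It is nonnegative and vanishes when $U=U'$, so Theorem 1 applies.

We have $\|s_t\|\le\tau_t\|S^0\|/\sqrt\Gamma$. Except with probability $Te^{-2k}$, all $\|\omega_t\|\ge\sqrt M-1-2\sqrt k$. Then (9) and (10) give, for every $U\in\mathcal D$,
$$\max_yQ_{U,y}\ge\Big(\sqrt M-\frac{\|S^0\|}{\sqrt\Gamma}-C\sqrt k\Big)\sum_t\tau_t\|u_t\| .$$
Theorem 1 transfers this bound to $P$. Except with probability $Te^{-2k}$, all $\gamma_t\le2\sqrt k$.

Condition (8) implies $(1-\delta)\sqrt m\ge\sqrt{T/\Gamma}\,\|S^0\|+C\sqrt{Tk}$. Hence, with failure probability at most $(4T+1)e^{-2k}\le5e^{-k}$,
$$\sum_t\tau_t\|A_tu_t\|\ge\delta\sqrt M\sum_t\tau_t\|u_t\|\qquad\text{for all }U\in\mathcal D.$$
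Cauchy–Schwarz and $\tau_t\ge\sqrt{\Gamma/T}$ yield
$$\|AU\|\ge\delta\sqrt{M/(2T)}\,\sum_t\|u_t\|. \tag{11}$$

*Step 3: the dense operator.* Use the same comparison with a single block and $\|y\|=1$. By (9) and (10), $\langle\Xi,U\rangle\le\|S^0\|+C\sqrt{Tk}$ on $\mathcal D$. We obtain
$$\|AU\|\ge\delta\sqrt m\,\|U\|. \tag{12}$$

Finally, any nonzero $U$ with $f(X+U)\le f(X)$ is a positive multiple of an element of $\mathcal D$. So (11) or (12) gives uniqueness in (1). Applied to $U=\hat X-X$, for which $\|AU\|\le2\sigma$, it gives stability. $\blacksquare$

*A subgradient for the norm (3).* Take $\Omega'=\Omega$ and $\lambda^2=\Lambda/r+\beta/\delta$.

The constraints (2) depend only on row norms and are monotone in them. So for each block $D$ we can choose a maximizer $S^D$ in (3) whose rows are nonnegative multiples of those of $X$. If $D$ misses $\Omega$, then $S^D=0$. Otherwise $D\cap\Omega$ is connected and contains the top node of $D$, so
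$$\|S^D\|^2\le r+\delta|D\cap\Omega|.$$

Let $W$ be tame and let $H$ be as in (2). If $D$ meets $\Omega$, then so does $H$, and
$$\|(S^D+W/\lambda)_H\|^2\le r+\delta|H\cap\Omega|+\beta|H\setminus\Omega|/\lambda^2\le r+\delta|H|.$$
If $D$ misses $\Omega$, the left side is at most $(\Lambda+\beta|H|)/\lambda^2\le r+\delta|H|$.

Thus $S^D+W_D/\lambda\in\mathcal K_D$. It is still a maximizer, because $W$ vanishes on $\Omega$. Each $\mathcal P_j$ partitions $V$, so
$$S^0+W\in\lambda\,\partial f(X),\qquad\text{where }S^0=\frac\lambda r\sum_j\sum_{D\in\mathcal P_j}S^D .$$

The root is a top node for all $r$ values of $j$, and every other node is one for exactly one value. So exactly $k+r-1$ pairs $(j,D)$ meet $\Omega$. By convexity of the squared norm,
$$\|S^0\|^2\le\frac{\lambda^2}r\sum_j\sum_{D\in\mathcal P_j}\|S^D\|^2\le\lambda^2\big((1+\delta)k+r\big)\le\frac{2(1+\delta)^2}{1-\delta}\cdot\frac{kL}r+C\Gamma k.$$
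The last step uses $r\le h+1\le k$ and $L\le k$. For small $\delta$, Lemma 4 proves the theorem. $\blacksquare$

## Appendix C: Proof of Corollary 1

We first show that every convex $f$ has $m(f)>Tk/4$. Fix $\Omega$, and let $X$ be a vertex of the cube $[-1,1]^{\Omega\times T}$ at which $f$ attains its maximum on the cube. This $X$ is admissible and has equal channel energies.

Recovery fails if $\ker A$ contains a nonzero direction pointing from $X$ into the cube. That happens when the origin lies in the convex hull of the corresponding signed columns of $A$.

By Wendel's theorem [20], the convex hull of $n$ independent standard Gaussians in $\mathbb R^d$ misses the origin with probability $2^{1-n}\sum_{i<d}\binom{n-1}i$. For $d\le n/4$ this is at most $e^{-(n-1)/8}$. Apply it with $(n,d)=(Tk,m)$ in the dense case, and with $(n,d)=(k,M)$ to one block in the block-diagonal case.

Now fix $\varepsilon=1/4$ and note that $r=\Theta(\ln2B)$. Theorem 3 gives the upper bound. If $L\ge Cr$, Theorem 2(a) gives $m^*(B)=\Omega(\mu/r)$. Otherwise $\mu/r\le CTk$, and the bound just proved suffices.

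Under the additional assumptions, $r\sim\log_qB\to\infty$, $r=o(L)$ and $Tk=o(\mu/r)$. Theorems 2 and 3 then apply for every fixed $\varepsilon$, which gives the leading constant. $\blacksquare$

## Appendix D: Proof of Theorem 4

*Upper bounds.* Each of the three penalties has the form $\sum_gw_g\|X_g\|$, with every $g$ an edge or a node. Put $w(v)=\sum_{g\ni v}w_g$. Let $w_+$ be the maximum of $w(v)$, let $w_-$ be its minimum over non-root nodes, and let $\Sigma$ be the total weight of the groups meeting $\Omega$.

Let $\Omega'$ consist of $\Omega$ and all children of its nodes. A group containing a node outside $\Omega'$ misses $\Omega$, so its norm has the full unit ball as subdifferential at $X$.

By (7), a tame $W$ has $\|W_g\|\le\nu:=\sqrt{\Lambda+2\beta}$ on every group. Define $W^g$ to have rows $w_-W_v/(\nu\,w(v))$ for $v\in g$, and zero rows elsewhere. Then $\|W^g\|\le1$ and $\sum_gw_gW^g=(w_-/\nu)W$. So Lemma 4 applies with
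$$\lambda=\frac\nu{w_-},\qquad S^0=\lambda\sum_{g:\,X_g\ne0}w_g\frac{X_g}{\|X_g\|}.$$
Cauchy–Schwarz in each row gives $\|S^0\|^2\le\nu^2\,w_+\Sigma/w_-^2$.

An edge meets $\Omega$ exactly when its upper endpoint lies in $\Omega$. This gives the following values.

| Penalty | $w_-$ | $w_+$ | Bound on $\Sigma$ | Bound on $w_+\Sigma/w_-^2$ |
|---|---|---|---|---|
| $f_1$ | $q+1$ | $q+1$ | $qk$ | $qk/(q+1)$ |
| $\ell_{2,1}$ | $1$ | $1$ | $k$ | $k$ |
| $f_0$ | $1$ | $q+1$ | $qk$ | $q(q+1)k$ |

Since $\nu^2=(2+\mathcal O(\delta)+o(1))L$ and $Tk=o(\mu)$, the upper bounds follow from (8) as $\delta\to0$.

*Lower bounds.* Fix an odd integer $a$, large in terms of $\delta$. Choose
$$n=\lfloor(k-2h-2)(q-1)/q^a\rfloor$$
cyclically consecutive nodes on level $h-a$, with a uniformly random starting point. Let $I$ consist of these nodes and their descendants on levels $h-a+2,h-a+4,\dots,h-1$.

Apply (5) to the $nq^{a-1}$ nodes of $I$ on level $h-1$. It shows that $I$ lies in a rooted subtree of size $k$. Also, once $k/h$ is large,
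$$|I|=nq^{a-1}\big(1+q^{-2}+\dots+q^{-(a-1)}\big)\ge(1-\delta)\frac{qk}{q+1}.$$

Let $f$ be any parent-child penalty, normalized so that $f_g(0)=0$. No edge has both ends in $I$, so
$$f\Big(\sum_{v\in I}\pm\mathbf 1_{\{v\}}\Big)=\sum_{v\in I}f(\pm\mathbf 1_{\{v\}}).$$
On each level used by $I$, average $\bar f(\mathbf 1_{\{v\}})$ over the whole level. Let $\bar w$ be the smallest of these averages. All nodes of a level are equally likely to lie in $I$. Hence some starting point and some signs give an admissible $X$ with $f(X)\ge|I|\bar w$.

On the level attaining $\bar w$, Markov's inequality supplies at least $\delta q^{h-a}-k$ nodes outside $I$ with $f(\pm\mathbf 1_{\{v\}})\le\bar w/(1-\delta)$ for a suitable sign. Use these arrays as the $Z_j$ in Lemma 1, with $R=(1-\delta)|I|$. Then
$$d_0\ge(1-\mathcal O(\delta))\,\frac q{q+1}\,2kL .$$

For $f_0$, take $X=\mathbf 1_I$ and let the $Z_j$ be the arrays $\mathbf 1_{\{v\}}$ at the leaves. Then $f_0(Z_j)=\sqrt\Gamma$ and $f_0(X)=(q+1)|I|\sqrt\Gamma$. So $R=(q+1)|I|$, and
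$$d_0\ge(1-\mathcal O(\delta))\,q(q+1)\,2kL.$$

For $\ell_{2,1}$, take $X=\mathbf 1_\Omega$, single nodes outside $\Omega$ for the $Z_j$, and $R=k$. Then $d_0=(1-5\delta)\,2kL$.

In all three cases (4) holds once $L$ is large, and Lemma 1 gives $m(f)>(T/\Gamma)d_0$. Letting $\delta\to0$ completes the proof. $\blacksquare$
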